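\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\Kh}{\mathcal{K}_{\mathrm{heat}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}
\numberwithin{equation}{section}

\title{Global upper and lower bounds for the boundary control cost of a one-dimensional nonlinear phase-field system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gonz\'alez-Burgos and Ouaili proved that, under a non-resonance condition, the linearized one-dimensional Caginalp system is null controllable by one boundary control at a cost of order $e^{M/T}$. They deduced a local result for the system with its cubic nonlinearity. We study how far these results extend. For all positive coefficients, every state at distance $d$ from a pure phase can be driven exactly to that phase, in any time $T\le 1$, by a control of norm at most $e^{M/T}(1+d)$. Under the non-resonance condition the bound becomes $e^{M/T}d$, so the linear estimate holds for the nonlinear system with data of any size. We also prove three lower bounds. The order $1/T$ in the exponent is exact for every initial state other than the target. The linear growth in $d$ cannot be lowered, and we compute its slope along each ray. Finally, in the resonant case the term $1$ cannot be removed: in short time, some arbitrarily small data need controls that are not small.
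\end{abstract}

\section{Introduction and main results}\label{s1}

A parabolic system with more equations than controls raises two questions: which states can be controlled, and how large the controls must be when the time $T$ is short. For the one-dimensional heat equation, every state can be driven to zero and the cost lies between two quantities of the form $e^{M/T}$ (see \cite{FR}, \cite{Se} and \cite{Gu}). For coupled systems with one boundary control, the answers depend on fine properties of the spectrum, and the nonlinear results deduced from them concern small data.

This work deals with both questions, for data of any size, in the case of the phase-field system of Caginalp type
\begin{equation}\label{PF}
\left\{
\begin{array}{ll}
\theta_t-\xi\theta_{xx}+\frac12\rho\xi\phi_{xx}+\frac{\rho}{\tau}\theta=-\frac{\rho}{4\tau}(\phi-\phi^3) & \text{in } Q_T:=(0,T)\times(0,\pi),\\[3pt]
\phi_t-\xi\phi_{xx}-\frac2\tau\theta=\frac1{2\tau}(\phi-\phi^3) & \text{in } Q_T,\\[3pt]
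\theta(\cdot,0)=v,\quad \theta(\cdot,\pi)=0,\quad \phi(\cdot,0)=\phi(\cdot,\pi)=c & \text{on } (0,T),\\[3pt]
\theta(0,\cdot)=\theta_0,\quad \phi(0,\cdot)=\phi_0 & \text{in } (0,\pi).
\end{array}\right.
\end{equation}
Here $\xi,\rho,\tau>0$, $c\in\{-1,1\}$, $\theta$ is the temperature, $\phi$ is the phase variable and $v\in L^2(0,T)$ is the control. The target is the pure phase $(0,c)$. We take initial data in $X:=H^{-1}(0,\pi)\times L^2(0,\pi)$, where the problem is well posed (see Section~\ref{s2}), and we set
$$
d(\theta_0,\phi_0):=\|\theta_0\|_{H^{-1}}+\|\phi_0-c\|_{L^2}.
$$

\begin{definition}
The \emph{control cost} $\KK(T;\theta_0,\phi_0)\in[0,\infty]$ is the infimum of $\|v\|_{L^2(0,T)}$ over the controls for which the solution of \eqref{PF} satisfies $(\theta,\phi)(T)=(0,c)$. In the same way, $\Kh(T;h_0)$ denotes the cost of driving to zero the solution of
$$
h_t=\xi h_{xx},\qquad h(\cdot,0)=v,\quad h(\cdot,\pi)=0,\qquad h(0,\cdot)=h_0\in H^{-1}(0,\pi).
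$$
\end{definition}

The controllability of \eqref{PF} was first studied by Gonz\'alez-Burgos and Sousa-Neto \cite{GBSN}. They showed that the linearization at $(0,c)$ is approximately controllable if and only if
\begin{equation}\label{NR}
\xi^2\tau^2(n^2-m^2)^2-2\xi\rho\tau(n^2+m^2)-2\rho-1\neq0\qquad\text{for all integers } n>m\ge1 .
\end{equation}
We call \eqref{NR} the \emph{non-resonance condition}. They also obtained a local result for \eqref{PF} under an additional gap condition on the eigenvalues. Gonz\'alez-Burgos and Ouaili removed the gap condition by means of their estimates for biorthogonal families:

\begin{theorem}[{\cite[Theorems 5.14 and 5.15]{GBO}}]\label{tGBO}
Assume \eqref{NR}.
\begin{enumerate}
\item The linearization of \eqref{PF} at $(0,c)$ is null controllable at every time. For $T\in(0,1]$, its cost lies between $C_0e^{M_0/T}$ and $C_1e^{M_1/T}$, with positive constants independent of $T$.
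\item For each $T>0$ there is $\varepsilon>0$ such that $\KK(T;\theta_0,\phi_0)<\infty$ if $\|\theta_0\|_{H^{-1}}+\|\phi_0-c\|_{H^1_0}\le\varepsilon$.
\end{enumerate}
\end{theorem}

Phase-field systems with distributed controls were treated earlier in \cite{Ba}, \cite{ABDK} and \cite{GBPG}. The global results in these works require a nonlinearity that is only slightly superlinear, which excludes the cubic term. For a scalar equation, an absorbing cubic term is a real obstacle. The effect of the control at a positive distance is then bounded independently of its size, and global null controllability fails in short time (see for instance \cite{AT}). The recent global result \cite{cubic} concerns the scalar equation with the opposite sign.

Theorem~\ref{tGBO} thus leaves three questions. Is the smallness of the data needed? Is \eqref{NR} needed for the nonlinear system? Does the bound $e^{M/T}$ survive when the cubic term dominates? We know of no earlier estimate of the cost of \eqref{PF} for large data. Our first main result answers the three questions:

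\begin{theorem}\label{t1}
Let $\xi,\rho,\tau>0$ and $c\in\{-1,1\}$. There is $M>0$, depending only on $\xi$, $\rho$ and $\tau$, such that for all $T\in(0,1]$ and all $(\theta_0,\phi_0)\in X$,
\begin{equation}\label{up1}
\KK(T;\theta_0,\phi_0)\le e^{M/T}\big(1+d(\theta_0,\phi_0)\big).
\end{equation}
If \eqref{NR} holds, then also
\begin{equation}\label{up2}
\KK(T;\theta_0,\phi_0)\le e^{M/T}d(\theta_0,\phi_0).
\end{equation}
\end{theorem}

Our second main result limits any further improvement:

\begin{theorem}\label{t2}
Let $\xi,\rho,\tau>0$ and $c\in\{-1,1\}$.
\begin{enumerate}
\item Let $(\theta_0,\phi_0)\in X$ and $x_*\in(0,\pi)$. If $(\theta_0,\phi_0-c)$ does not vanish identically on $(x_*,\pi)$, then
$$
\liminf_{T\to0}\,T\log\KK(T;\theta_0,\phi_0)\ge\frac{x_*^2}{8\xi}.
$$
\item For all $T\in(0,1]$ and $(\theta_1,\phi_1)\in X$,
$$
\lim_{s\to+\infty}\frac1s\,\KK(T;s\theta_1,c+s\phi_1)=\Kh\Big(T;\theta_1+\frac\rho2\phi_1\Big).
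$$
\item Assume that \eqref{NR} fails. There are $T_*,\delta_*,c_*>0$ and trigonometric polynomials $\theta_1,\phi_1$ with the following property. If $T\in(0,T_*]$ and $\delta\in(0,\delta_*]$, every solution of \eqref{PF} going from $(\delta\theta_1,c+\delta\phi_1)$ to $(0,c)$ in time $T$ satisfies
$$
\|\phi-c\|_{L^\infty(Q_T)}>2\qquad\text{and}\qquad\|v\|_{L^2(0,T)}\ge c_* .
$$
\end{enumerate}
\end{theorem}

The next statement follows at once from the two theorems.

\begin{corollary}\label{c1}
Let $\KK(T)$ be the supremum of $\KK(T;\theta_0,\phi_0)/d(\theta_0,\phi_0)$ over $X\setminus\{(0,c)\}$. If \eqref{NR} holds, there are $M_0,M>0$ such that $e^{M_0/T}\le\KK(T)\le e^{M/T}$ for all small $T$. If \eqref{NR} fails, then $\KK(T)=\infty$ for all small $T$.
\end{corollary}

\begin{remark}
For all coefficients, the passage from the phase $(0,-c)$ to the phase $(0,c)$ is possible in any time $T$, and the logarithm of its cost is of exact order $1/T$. Condition \eqref{NR} is therefore not needed for controllability. It decides whether, in short time, all small data admit small controls.
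\end{remark}

\begin{remark}
We do not find the best constant $M$. In the resonant case, we locate the cost of the small data of item~3 only between a constant and $e^{M/T}$. The case $c=0$ is not considered.
\end{remark}

Let us describe the proof of Theorem~\ref{t1}, with $N$ of order $1/T$. The control first creates an exponentially large temperature that oscillates at a frequency of order $N$. The cubic term then damps every perturbation of $\phi$, and the system behaves like a single heat equation. Next the control is switched off. While the oscillation decays, a resonance in the cubic term sets the first $N$ Fourier modes of $\phi$. This is done with a large error, but continuously over a still larger ball of targets. A fixed point argument selects a target from which the free solution decays at a rate of order $N^2$. After a time of order $1/N$, the solution lies in the exponentially small ball where the linear theory applies. The profiles we prescribe have frequencies of order $N$ at most, which keeps the cost below $e^{CN}$.

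Several ideas are borrowed. The use of a large reference trajectory is Coron's return method (see \cite{Co}, and \cite{CGR} for a cubic parabolic system). Producing new modes by nonlinear interaction goes back to Agrachev and Sarychev \cite{AS}. Lemma~\ref{shoot} is a form of topological shooting (compare \cite{ZG}). The last stage is a time iteration in the spirit of \cite{LTT} and \cite{Ma2}, and it rests on the main theorem of \cite{GBO}. Item~1 of Theorem~\ref{t2} uses exponential weights as in \cite{Da}. Item~3 is a quadratic obstruction of the kind found for other equations in \cite{Ma1} and \cite{BM}.

The paper is organized as follows. Section~\ref{s2} collects some properties of \eqref{PF} and of its linearization. Theorem~\ref{t1} is proved in Section~\ref{s3} and Theorem~\ref{t2} in Section~\ref{s4}.

\section{Some general properties of the phase-field system}\label{s2}

Changing the signs of $\theta$, $\phi$ and $v$, we may assume $c=1$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and the product of $L^2(0,\pi)$, $\|\cdot\|_\infty$ for the norm of $L^\infty(0,\pi)$ and $\|\cdot\|_Q$ for the norm of $L^2(Q_T)$. Let $A=-\partial_{xx}$ with Dirichlet conditions, and put $\|f\|_{-1}=\|A^{-1/2}f\|$. We introduce
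$$
a=\frac{\rho}{\xi\tau},\qquad b=\frac1{2\xi\tau},\qquad e=\frac2\rho\,\theta+\phi,\qquad \ell(x)=1-\frac x\pi .
$$
We take $\xi t$ as the new time and $2v/\rho$ as the new control. Then $e_t=(e-\phi)_{xx}$, and $e-\phi$ has boundary values $v$ and $0$. Hence \eqref{PF} becomes
\begin{equation}\label{sys}
A^{-1}e_t+e=\phi+v\ell,\qquad \phi_t-\phi_{xx}+b\phi^3=ae+(b-a)\phi,\qquad \phi|_{x=0,\pi}=1 .
\end{equation}
In terms of $z=(z_1,z_2):=(e-1,\phi-1)$, the target is $z=0$ and the system reads
\begin{equation}\label{zsys}
A^{-1}\partial_tz_1+z_1=z_2+v\ell,\qquad \partial_tz_2+Az_2+(a+2b)z_2-az_1=-b(3z_2^2+z_2^3).
\end{equation}
We use the space $\HH=H^{-1}\times L^2$ with the norm $\|z\|_\HH^2=a\|z_1\|_{-1}^2+\|z_2\|^2$. For the initial state $z_0=z(0)$, this norm is equivalent to $d(\theta_0,\phi_0)$. From now on, all control times are at most $\max\{1,\xi\}$, and $C$ denotes a positive constant depending only on $\xi$, $\rho$ and $\tau$.

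The linear part of \eqref{zsys} is given by the positive self-adjoint operator $\calA$ of $\HH$ associated with the form $a\|z_1-z_2\|^2+\|\partial_xz_2\|^2+2b\|z_2\|^2$ on $L^2\times H^1_0$. The function $s\mapsto3s+3s^2+s^3$ is increasing. So the theory of monotone operators \cite[Chapter~2]{Li} gives, for $z_0\in\HH$ and $v\in L^2(0,T)$, a unique solution
$$
z\in C^0([0,T];\HH)\cap L^2(0,T;L^2\times H^1_0),
$$
which depends continuously on $(z_0,v)$.

We will use two facts about the heat equation. First, multiplying by $r$ shows that
\begin{equation}\label{heat1}
A^{-1}r_t+r=f\quad\Longrightarrow\quad\frac{d}{dt}\|r\|_{-1}^2+\|r\|^2\le\|f\|^2 .
\end{equation}
Second (see \cite{FR}, \cite{Se}), there is a linear map $h_0\in H^{-1}\mapsto v\in L^2(0,T)$ such that the solution of
\begin{equation}\label{heat}
A^{-1}h_t+h=v\ell,\qquad h(0)=h_0,
\end{equation}
satisfies
\begin{equation}\label{heat2}
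h(T)=0,\qquad \|v\|_{L^2(0,T)}+\|h\|_Q\le e^{C/T}\|h_0\|_{-1}.
\end{equation}

\begin{lemma}\label{l1}
Let $z$ solve \eqref{zsys} on $[0,T]$, and set $B=\|z_0\|_\HH+\|v\|_{L^2(0,T)}$.
\begin{enumerate}
\item One has $\sup_t\|z(t)\|_\HH+\|z_1\|_Q+\|\partial_xz_2\|_Q\le CB$ and $\|z_2\|_Q\le CB^{1/2}$.
\item The solution $z^{\rm lin}$ of the linearized system with the same $z_0$ and $v$ satisfies
$$
\|z(T)-z^{\rm lin}(T)\|_\HH\le CT^{1/2}B^2(1+B).
$$
\item The solution $h$ of \eqref{heat} with $h_0=z_1(0)$ satisfies $\|z_1(T)-h(T)\|_{-1}\le CB^{1/2}$. If $h(T)=0$, then $\|z(T)\|_\HH\le CT^{-1/2}(1+B)^{3/4}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Multiply the equations by $az_1$ and $z_2$, and use $2s^2+3s^3+s^4\ge\frac14s^4-s^2$. This gives
$$
\frac12\frac d{dt}\|z\|_\HH^2+a\|z_1-z_2\|^2+\|\partial_xz_2\|^2+\frac b4\|z_2\|_{L^4}^4\le b\|z_2\|^2+av\,(\ell,z_1).
$$
Gronwall's lemma yields the first estimate of item~1 and $\iint z_2^4\le CB^2$, which implies the second one.

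Since $\|z_2\|_\infty^2\le2\|z_2\|\,\|\partial_xz_2\|$, we have $\int_0^T\|z_2\|_\infty^2\le CT^{1/2}B^2$. Hence
$$
\int_0^T\|3z_2^2+z_2^3\|\,dt\le CT^{1/2}B^2(1+B),
$$
and item~2 follows from Duhamel's formula.

The first claim of item~3 is \eqref{heat1} for $r=z_1-h$. For the second one, multiply the equation of $z_2$ by $tz_2$. We get $T\|z_2(T)\|^2\le C(\|z_2\|_Q^2+\|z_1\|_Q\|z_2\|_Q)\le C(B+B^{3/2})$.
\end{proof}

Let us turn to the spectrum of $\calA$, which was computed in \cite{GBSN}. On $\R^2\sin nx$, the operator acts as the matrix $\left(\begin{smallmatrix}n^2&-n^2\\-a&n^2+a+2b\end{smallmatrix}\right)$. With $\omega=b+a/2$, the eigenvalues and eigenvectors are
$$
\lambda_n^\pm=n^2+\omega\pm\sqrt{an^2+\omega^2},\qquad \Psi_n^\pm=\Big(n,\;n-\frac{\lambda_n^\pm}{n}\Big)\sin nx .
$$
Both sequences $\{\lambda_n^\pm\}$ are positive and strictly increasing. Moreover, $\|\Psi_n^\pm\|_\HH\le C$ and $(\ell,n\sin nx)=1$. Thus, for $\Psi=(\Psi_1,\Psi_2)=\Psi_n^\pm$ and $\lambda=\lambda_n^\pm$, the solutions of \eqref{zsys} satisfy
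\begin{equation}\label{mode}
\frac d{dt}(z,\Psi)_\HH+\lambda(z,\Psi)_\HH=av-b\int_0^\pi z_2^2(3+z_2)\Psi_2\,dx .
\end{equation}

A number $\lambda$ equals $\lambda_n^+$ or $\lambda_n^-$ exactly when $s=n^2$ solves $s^2-2(\lambda-b)s+\lambda^2-(a+2b)\lambda=0$. Writing the sum and the product of the roots, we see that $\lambda_m^+=\lambda_n^-$ for a pair $m<n$ if and only if
$$
(n^2-m^2)^2=2a(n^2+m^2)+4ab+4b^2 .
$$
This is the equality excluded by \eqref{NR}. Therefore the space
$$
\calU:=\operatorname{span}\{\Psi_n^--\Psi_m^+:\ \lambda_n^-=\lambda_m^+\}
$$
reduces to $\{0\}$ if and only if \eqref{NR} holds.

\begin{lemma}\label{l2}
The space $\calU$ has finite dimension. Let $P_\calU$ be the orthogonal projection onto it. There are $C_1>0$ and linear maps $\mathcal V_T:\HH\to L^2(0,T)$, of norm at most $e^{C_1/T}$, such that the control $v=\mathcal V_Tz_0$ gives $z^{\rm lin}(T)=e^{-T\calA}P_\calU z_0$.
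\end{lemma}

\begin{proof}
As in \cite[Section 5.2]{GBO}, we write
$$
\lambda_m^+-\lambda_n^-=(m+n)\big(\sqrt a-(n-m)\big)+\epsilon_m+\epsilon_n,\qquad \epsilon_n:=\sqrt{an^2+\omega^2}-\sqrt a\,n\in\Big[\frac1{Cn},\frac Cn\Big].
$$
If $n-m=\sqrt a$, this difference is at least $1/(Cn)$. For all but finitely many of the other pairs, its modulus is at least $1$. So $\calU$ has finite dimension, and the distinct eigenvalues $\Lambda_1<\Lambda_2<\cdots$ satisfy
$$
\Lambda_{j+1}-\Lambda_j\ge\frac1{Cj},\qquad\big|\#\{j:\Lambda_j\le r\}-2\sqrt r\,\big|\le C\quad\text{for all } r>0 .
$$
For an increasing positive sequence with the second property, Proposition~2.3 and Theorem~1.2 of \cite{GBO} provide an integer $q$ and a family $\{q_j\}$, biorthogonal to $\{e^{-\Lambda_jt}\}$ in $L^2(0,T)$, such that
$$
\|q_j\|_{L^2(0,T)}\le Ce^{C\sqrt{\Lambda_j}+C/T}\prod_{1\le|i-j|<q}|\Lambda_i-\Lambda_j|^{-1}.
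$$
We may take $q_j$ real, and the product is at most $Cj^{2q}$. Let $\Psi_{(j)}$ be one of the vectors $\Psi_n^\pm$ with eigenvalue $\Lambda_j$. The number $c_j=(z_0-P_\calU z_0,\Psi_{(j)})_\HH$ does not depend on this choice. By the linear part of \eqref{mode}, the control
$$
v(t)=-a^{-1}\sum_{j\ge1}c_je^{-\Lambda_jT}q_j(T-t)
$$
drives $z_0-P_\calU z_0$ to zero. Its norm has the required bound because $\sum_je^{-\Lambda_jT+C\sqrt{\Lambda_j}}\le e^{C'/T}$.
\end{proof}

\section{Proof of the first main result}\label{s3}

Let $\Pi_N$ be the projection onto the modes $\sin nx$, $n\le N$, acting on functions or on pairs of functions. Put $\HH_N=\Pi_N\HH$. Theorem~\ref{t1} will follow from the next result, in which the errors are allowed to grow with $N$.

\begin{theorem}\label{tech}
There are $C_0,N_0>0$ with the following property. Let $N\ge N_0$ be an integer and let $\|z_0\|_\HH\le e^N$. Then there are a time $T_0\le2/N$, an invertible linear map $L_0$ of $\HH_N$ with $\|L_0\|\le N^{1/10}$, and a continuous map
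$$
\{\zeta\in\HH_N:\|\zeta\|_\HH\le N^{1/5}\}\ni\zeta\longmapsto v_\zeta\in L^2(0,T_0),
$$
such that the solution of \eqref{zsys} with data $z_0$ and $v_\zeta$ satisfies
$$
\|v_\zeta\|_{L^2(0,T_0)}\le e^{C_0N},\qquad \|z(T_0)\|_\HH\le N^{1/4},\qquad \|L_0\Pi_Nz(T_0)-\zeta\|_\HH\le\tfrac12N^{1/5}.
$$
\end{theorem}

We first deduce Theorem~\ref{t1} from it. This requires the following lemma.

\begin{lemma}\label{shoot}
Let $E_0\supset E_1\supset\cdots$ be finite-dimensional subspaces of $\HH$, with orthogonal projections $P_j$. Given $\alpha_j,\beta_j\ge0$, set
$$
\calB_j=\{z\in\HH:\|P_jz\|_\HH\le\alpha_j,\ \|(I-P_j)z\|_\HH\le\beta_j\}.
$$
Let $\calS_j:\calB_j\to\HH$ be continuous and let $L_j$ be an invertible linear map of $E_j$. Assume that, for all $j\ge0$ and $z\in\calB_j$,
\begin{equation}\label{cover}
\|(I-P_j)\calS_j(z)\|_\HH\le\beta_{j+1},\qquad \|L_jP_j\calS_j(z)-P_jz\|_\HH+\|L_j\|\,\alpha_{j+1}\le\alpha_j .
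\end{equation}
Then there are $z^j\in\calB_j$ such that $z^{j+1}=\calS_j(z^j)$ for all $j\ge0$.
\end{lemma}

\begin{proof}
The set of sequences $(u_j)_{j\ge0}$ with $u_j\in E_j$ and $\|u_j\|_\HH\le\alpha_j$ is convex, and it is compact for the product topology. Given such a sequence, define
$$
z^0=u_0,\qquad z^{j+1}=(I-P_j)\calS_j(z^j)+u_{j+1},\qquad u_j'=u_j-L_j\big(P_j\calS_j(z^j)-u_{j+1}\big).
$$
Since $E_{j+1}\subset E_j$, induction and \eqref{cover} give $P_jz^j=u_j$, $z^j\in\calB_j$ and $\|u'_j\|_\HH\le\alpha_j$. Each $u_j'\in E_j$ depends continuously on $u_0,\dots,u_{j+1}$. By the Schauder--Tychonoff theorem, the map $(u_j)\mapsto(u_j')$ has a fixed point. At that point $P_j\calS_j(z^j)=u_{j+1}$, that is, $z^{j+1}=\calS_j(z^j)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
We divide the proof into three steps.

\smallskip
\textbf{1.} We claim that there is $C_2$ such that, for all large $N$, every $z_0$ with $\|z_0\|_\HH\le e^N$ can be driven to zero in time at most $C_2/N$ by a control of norm at most $e^{C_2N}$.

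Fix an integer $n_0$ with $3n_0\ge10(C_1+1)$, and let $J=4n_0N+1$. Starting from $s_1=1$, define
$$
\begin{array}{llll}
E_j=\HH_N, & T_j=N^{-2}, & s_{j+1}=e^{-3/4}s_j, & \text{if } 1\le j<J,\\[2pt]
E_j=\calU, & T_j=N^{-1}(3/4)^{j-J}, & s_{j+1}=s_j^{4/3}, & \text{if } j\ge J.
\end{array}
$$
For large $N$ we have $\calU\subset\HH_N$. For $j\ge1$, put
$$
\alpha_j=s_j^{8/5},\qquad\beta_j=N^{1/4}s_j,\qquad L_j=e^{T_j\calA}|_{E_j}.
$$
Let $\calS_j(z)$ be the state of \eqref{zsys} at time $T_j$, starting from $z$, with control $0$ if $j<J$ and control $\mathcal V_{T_j}z$ if $j\ge J$. For $j=0$, take $E_0=\HH_N$, $\alpha_0=N^{1/5}$, $\beta_0=0$, and let $L_0$ and $\calS_0(\zeta)=z(T_0)$ be given by Theorem~\ref{tech}. Let us check \eqref{cover} for large $N$.

For $j=0$, it follows from Theorem~\ref{tech} and $N^{1/10}\le\frac12N^{1/5}$.

For $1\le j<J$, we have $\|z\|_\HH\le2N^{1/4}s_j$ on $\calB_j$. Item~2 of Lemma~\ref{l1} gives
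$$
\|\calS_j(z)-e^{-T_j\calA}z\|_\HH\le CN^{-1/4}s_j^2 .
$$
The eigenvalues of $\calA$ are at most $1.1N^2$ on $\HH_N$ and at least $0.9N^2$ on its orthogonal complement. So \eqref{cover} follows from
$$
e^{-0.9}\beta_j+CN^{-1/4}s_j^2\le e^{-0.75}\beta_j,\qquad CN^{-1/4}s_j^2+e^{1.1}e^{-1.2}\alpha_j\le\alpha_j .
$$

For $j\ge J$, we have $s_j=e^{-3n_0/T_j}\le e^{-3n_0N}$. The quantity $B$ of Lemma~\ref{l1} satisfies $B\le4e^{(C_1+1)/T_j}s_j\le4s_j^{9/10}$. By Lemmas~\ref{l1} and~\ref{l2},
\begin{equation}\label{last}
\|\mathcal V_{T_j}z\|_{L^2}\le4s_j^{9/10},\qquad\|\calS_j(z)-e^{-T_j\calA}P_\calU z\|_\HH\le Cs_j^{9/5}.
\end{equation}
Since $\|L_j\|\le C$, \eqref{cover} follows from $Cs_j^{9/5}\le s_j^{4/3}$ and $Cs_j^{9/5}+Cs_j^{32/15}\le s_j^{8/5}$.

Take the sequence $\{z^j\}$ of Lemma~\ref{shoot} and concatenate the corresponding controls. The total time is at most $(4n_0+6)/N$, and the total norm is at most $e^{C_0N}+1$. The solution starts from $z_0$, is continuous in $\HH$ and passes through $z^1,z^2,\dots$, which tend to $0$. It therefore vanishes at the final time, and the claim is proved.

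\smallskip
\textbf{2.} Let $T$ and $z_0$ be arbitrary. Fix $n_1$ with $(3/4)^{n_1}C_2\le1$, and split $[0,T/2]$ into $n_1$ equal intervals. On each one, use the control \eqref{heat2} associated with the current value of $z_1$. By item~3 of Lemma~\ref{l1}, these controls have total norm at most $e^{C/T}(1+\|z_0\|_\HH)$, and
$$
Z:=1+\|z(T/2)\|_\HH\le e^{C/T}(1+\|z_0\|_\HH)^{1/C_2}.
$$
Now apply Step~1, with the least admissible $N$ larger than $2C_2/T$ and $\log Z$, and extend the control by zero. This costs at most $e^{C_2N}\le e^{C/T}Z^{C_2}$, which proves \eqref{up1}.

\smallskip
\textbf{3.} Assume \eqref{NR}, so that $\calU=\{0\}$. Let $N$ be the least admissible integer larger than $4/T$, and put $\delta=e^{3n_0N}\|z_0\|_\HH$. If $\delta\ge1$, then \eqref{up2} follows from \eqref{up1} with a larger $M$.

If $\delta<1$, set $z^J=z_0$ and $z^{j+1}=\calS_j(z^j)$ for $j\ge J$. When $\|z\|_\HH\le\delta s_j$, both estimates in \eqref{last} hold with an additional factor $\delta$. By induction, $\|z^j\|_\HH\le\delta s_j$ for all $j\ge J$. So $z_0$ is driven to zero in time $4/N$ by a control of norm at most $\delta$. This proves \eqref{up2}.
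\end{proof}

The rest of the section contains the proof of Theorem~\ref{tech}. We use a large integer $\kappa$, and we set
$$
K=\kappa N,\qquad k=\kappa^2N,\qquad R=N^{1/5},\qquad t_0=\frac1N,\qquad t_1=\frac{2\log N}{K^2},
$$
$$
\sigma=K^2t,\qquad \mu(t)=k^2e^{-k^2t/3}.
$$
We translate time so that the system starts at $t=-t_0$ and ends at $t=t_1$. Thus $T_0=t_0+t_1\le2/N$. The constants $C$ do not depend on $\kappa$, $N$, $z_0$ or $\zeta$. Every statement below holds for $\kappa$ large enough, and then for $N$ large enough in terms of $\kappa$.

\subsection{An oscillating profile}

Let $\gamma=(96/b)^{1/2}$, and consider two solutions of the heat equation,
$$
G_0=\frac{\gamma+b\gamma^3}{a}\,k^3e^{-k^2t}\sin kx,\qquad G_1=\kappa^{-1/2}K^3e^{-K^2t}\sin Kx .
$$
For $t\ge-t_0$, define $\Phi_0$ and $\Phi$ by
$$
\partial_t\Phi_0+A\Phi_0+b\Phi_0^3=aG_0,\qquad \partial_t\Phi+A\Phi+b\Phi^3=a(G_0+G_1),
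$$
both with the value $\gamma k^{-1}\mu(-t_0)\sin kx$ at $t=-t_0$. Let $S$ solve $A^{-1}S_t+S=\Phi_0$ with $S(-t_0)=0$, and put
$$
D=\Phi-\Phi_0,\qquad F=aS+(b-a)\Phi,\qquad \Phi_1=atG_1=a\kappa^{-1/2}K\sigma e^{-\sigma}\sin Kx .
$$
By odd reflection and uniqueness, the sine series of $\Phi_0$ and $S$ contain only multiples of the frequency $k$. Likewise, that of $\Phi$ contains only multiples of $K$.

\begin{lemma}\label{l3}
The following properties hold.
\begin{enumerate}
\item For $t\in[-t_0,0]$ and $f\in H^1_0(0,\pi)$, one has $\|f_x\|^2+\frac{3b}4\|\Phi f\|^2\ge\frac32\mu\|f\|^2$.
\item For $t\ge0$,
$$
\|\Phi_1^2\|_\infty\le C\kappa^{-1}K^2e^{-\sigma},\qquad\|\Phi^2-\Phi_1^2\|_\infty\le C\big(k^2e^{-k^2t/2}+\kappa^{-2}K^2e^{-\sigma}\big).
$$
\item $\displaystyle\int_{-t_0}^\infty\|D\|^2dt+k^2\int_{-t_0}^0\mu^{-2}\|F\|^2dt+\int_0^\infty\|F\|^2dt+\sup_{t\ge0}\|S\|_{-1}^2\le C$.
\end{enumerate}
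\end{lemma}

\begin{proof}
\textbf{1.} Let $t\le0$. On $(0,\pi/k)$, the function $\gamma k^{-1}\mu\sin kx$ is a subsolution of the equation of $\Phi_0$. Indeed, there $\sin^3kx\le\sin kx$, and $e^{-k^2t/3}\le e^{-k^2t}$. For large $C$, the function $Ck^{-1}\mu$ is a supersolution. By comparison and reflection,
\begin{equation}\label{phi0}
\gamma k^{-1}\mu\,|\sin kx|\le|\Phi_0|\le Ck^{-1}\mu\qquad\text{on }[-t_0,0]\times[0,\pi].
\end{equation}
Write $1=\cos2kx+2\sin^2kx$ and integrate by parts. For every $\lambda\ge k$, we get
$$
\|f\|^2\le\frac2k\|f\sin kx\|\,\|f_x\|+2\|f\sin kx\|^2\le\frac3{k\lambda}\big(\|f_x\|^2+\lambda^2\|f\sin kx\|^2\big).
$$
With $\lambda=6\mu/k$, this inequality and \eqref{phi0} give
\begin{equation}\label{spec}
\|f_x\|^2+\tfrac{3b}8\|\Phi_0f\|^2\ge2\mu\|f\|^2 .
\end{equation}
The difference $D$ vanishes at $t=-t_0$ and solves
\begin{equation}\label{Deq}
D_t+AD+VD=aG_1,\qquad V:=b(\Phi^2+\Phi\Phi_0+\Phi_0^2)\ge\tfrac{3b}4\Phi_0^2 .
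\end{equation}
For $t\le0$ we have $V\ge72k^2\sin^2kx$. Hence $W=e^{-K^2t}(2+\cos2kx)$ satisfies
$$
W_t-W_{xx}+VW\ge(4k^2-3K^2)e^{-K^2t}\ge k^2e^{-K^2t}.
$$
By comparison,
\begin{equation}\label{Dinf}
\|D\|_\infty\le3a\kappa^{-5/2}Ke^{-K^2t}\qquad\text{for }t\in[-t_0,0].
\end{equation}
In particular, $\frac{3b}4D^2\le\frac12\mu$. Since $\Phi^2\ge\frac12\Phi_0^2-D^2$, item~1 follows from \eqref{spec}.

\smallskip
\textbf{2.} Let $t\ge0$. On an interval of length $\pi/m$, the Dirichlet heat flow with a nonnegative potential has norm at most $Ce^{-m^2t}$ in $L^\infty$. Apply this to $\Phi_0$ with $m=k$, and to $D$ with $m=K$. Using \eqref{phi0} and \eqref{Dinf} at $t=0$, we find
\begin{equation}\label{after}
\|\Phi_0\|_\infty\le Cke^{-k^2t/2},\qquad\|D\|_\infty+\|\Phi_1\|_\infty\le C\kappa^{-1/2}Ke^{-\sigma/2}.
\end{equation}
It follows that $\int_0^\infty\sigma\|V\|_\infty\,dt\le C/\kappa$. The function $D-\Phi_1$ solves \eqref{Deq} with right-hand side $-V\Phi_1$. Therefore
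$$
\|D-\Phi_1\|_\infty\le Ce^{-\sigma}\Big(\kappa^{-5/2}K+\kappa^{-1/2}K\int_0^\infty K^2s\,\|V(s)\|_\infty\,ds\Big)\le C\kappa^{-3/2}Ke^{-\sigma}.
$$
Item~2 now follows from $\Phi^2-\Phi_1^2=\Phi_0(\Phi_0+2D)+(D-\Phi_1)(D+\Phi_1)$.

\smallskip
\textbf{3.} For $t\le0$, \eqref{spec} and \eqref{Deq} give $\frac12\frac d{dt}\|D\|^2+2\mu\|D\|^2\le a\|G_1\|\,\|D\|$. The function $\|G_1\|/\mu$ is increasing, so $\|D\|\le a\|G_1\|/\mu\le CKe^{k^2t/6}$. Together with \eqref{after}, this bounds the first integral.

We also have $\|S\|\ge k\|S\|_{-1}$. By \eqref{heat1} and \eqref{phi0}, for $t\le0$,
$$
\frac d{dt}\big(\mu^{-2}\|S\|_{-1}^2\big)+\frac13\mu^{-2}\|S\|^2\le\mu^{-2}\|\Phi_0\|^2\le Ck^{-2}.
$$
Integrating gives $\int_{-t_0}^0\mu^{-2}(\|S\|^2+\|\Phi_0\|^2)\le Ck^{-2}$. Using $\|S\|\ge k\|S\|_{-1}$ again gives $\mu^{-2}\|S\|_{-1}^2\le Ck^{-4}$, whence $\|S(0)\|_{-1}\le C$. For $t\ge0$, \eqref{heat1} and \eqref{after} yield $\|S(t)\|_{-1}^2+\int_0^t\|S\|^2\le C$. Since $F=aS+(b-a)(\Phi_0+D)$, item~3 follows.
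\end{proof}

\subsection{Construction of the control}

Let $\zeta=(\zeta_1,\zeta_2)\in\HH_N$ with $\|\zeta\|_\HH\le R$. For $t\in\R$, define $w=w_1+w_2$ by
$$
w_1(t)=e^{-tA}\zeta_1,\qquad w_2(t)=\frac{288}{a^3b}\,\kappa K^2\,e^{-tA}(\zeta_2\cos2Kx).
$$
The function $w_2$ is a sine polynomial with frequencies in $[2K-N,2K+N]\subset[K,3K]$. Thus
\begin{equation}\label{w}
\begin{array}{ll}
\|w\|\le C\kappa K^2Re^{-9\sigma} & \text{for } t\le0,\\[2pt]
\|w_1\|\le CNR,\quad\|w_2\|\le C\kappa K^2Re^{-\sigma} & \text{for } t\ge0 .
\end{array}
\end{equation}
We write the solution of \eqref{sys} as
\begin{equation}\label{split}
e=G_0+G_1+S+w+r,\qquad\phi=\Phi+\psi .
\end{equation}
Then $\psi=1$ at $x=0$ and $x=\pi$, and
\begin{equation}\label{rpsi}
\left\{\begin{array}{l}
A^{-1}r_t+r=\psi+D+v\ell,\\[2pt]
\psi_t-\psi_{xx}+b(3\Phi^2+3\Phi\psi+\psi^2)\psi=a(w+r)+(b-a)\psi+F .
\end{array}\right.
\end{equation}
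To deal with the boundary value, we use the truncation $\widehat\psi=(|\psi|-1)_+\operatorname{sgn}\psi\in H^1_0$. Put $p=\|\widehat\psi\|$, so that $p\le\|\psi\|\le p+\sqrt\pi$. We have $\psi\widehat\psi\ge\widehat\psi^{\,2}$ and $3\Phi^2+3\Phi\psi+\psi^2\ge\frac34\Phi^2$. Multiplying the second equation by $\widehat\psi$ thus gives
\begin{equation}\label{p}
\tfrac12(p^2)'+\|\widehat\psi_x\|^2+\tfrac{3b}4\|\Phi\widehat\psi\|^2\le\|a(w+r)+(b-a)\psi+F\|\;p .
\end{equation}

\begin{lemma}\label{l4}
Let $\|z_0\|_\HH\le e^N$. There is a control $v_\zeta$, supported in $[-t_0,-t_0/2]$ and continuous with respect to $\zeta$, such that
$$
\|v_\zeta\|_{L^2}\le e^{2\kappa^4N},\qquad\|r(0)\|_{-1}\le C,\qquad\|\psi(0)\|\le CR/\kappa .
$$
\end{lemma}

\begin{proof}
On $[-t_0,0]$ we have $\mu\ge k^2\ge2|b-a|$. By \eqref{p} and item~1 of Lemma~\ref{l3},
$$
\tfrac12(p^2)'+\mu p^2\le C(1+\|w\|+\|F\|+\|r\|)\,p .
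$$
Set $Y=p^2/\mu$. Then $Y'=(p^2)'/\mu+\frac13k^2Y$ and $k^2Y\le\mu Y=p^2$. Young's inequality gives
\begin{equation}\label{Y}
Y'+\mu Y\le C\mu^{-2}\|r\|^2+\Gamma,\qquad\Gamma:=C\mu^{-2}(1+\|w\|^2+\|F\|^2).
\end{equation}
By \eqref{w} and item~3 of Lemma~\ref{l3},
\begin{equation}\label{Gamma}
\int_{-t_0}^0\Gamma\,dt\le Ck^{-2}(1+R^2/\kappa^2)\le C .
\end{equation}

On a subinterval of $[-t_0,0]$, let $h$ be any solution of $A^{-1}h_t+h=v\ell$, and put $\tilde r=r-h$. By \eqref{heat1},
$$
\frac d{dt}\|\tilde r\|_{-1}^2+\|\tilde r\|^2\le3\mu Y+3\pi+3\|D\|^2 .
$$
Add three times \eqref{Y} and absorb the term $C\mu^{-2}\|\tilde r\|^2$. We obtain
\begin{equation}\label{joint}
\frac d{dt}\big(\|\tilde r\|_{-1}^2+3Y\big)+\frac12\|\tilde r\|^2\le C\mu^{-2}\|h\|^2+3(\Gamma+\pi+\|D\|^2).
\end{equation}
The last term has integral at most $C$ over $[-t_0,0]$.

Divide $[-t_0,-t_0/2]$ into $24$ intervals $I_j=[t^j,t^{j+1}]$, $0\le j\le23$, of length $1/(48N)$. On $I_j$, let $v_\zeta$ and $h$ be given by \eqref{heat2} with $h(t^j)=r(t^j)$. By induction on $j$, this control depends continuously on $\zeta$. Set
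$$
x_j=\|r(t^j)\|_{-1}^2,\qquad y_j=Y(t^j),\qquad m_j=x_j+y_j,\qquad\eta=e^{-\kappa^4N/4}.
$$
On $I_j$ we have $\mu\ge e^{\kappa^4N/6}$ and $\int_{I_j}\|h\|^2\le e^{CN}x_j$. Also $\tilde r(t^j)=0$ and $\tilde r(t^{j+1})=r(t^{j+1})$. For large $\kappa$, \eqref{joint} and then \eqref{Y} give
$$
x_{j+1}+\frac12\int_{I_j}\|\tilde r\|^2dt\le3y_j+\eta x_j+C,\qquad y_{j+1}\le\eta m_j+C .
$$
Hence $m_{j+1}\le3y_j+2\eta m_j+C\le5m_j+C$, and so $m_{j+2}\le13\eta m_j+C$. By \eqref{split} and \eqref{w}, $m_0\le Ck^6e^{2\kappa^4N}$. It follows that
$$
m_{24}\le(13\eta)^{12}m_0+C\le C .
$$
Moreover $m_j\le C(m_0+1)$ for all $j$, so \eqref{heat2} gives the bound for $v_\zeta$.

On $[-t_0/2,0]$ we take $v_\zeta=0$ and $h=0$. Then \eqref{joint} gives $\|r(0)\|_{-1}^2+\int_{-t_0/2}^0\|r\|^2\le C$. Finally, by \eqref{Y} and \eqref{Gamma},
$$
p(0)^2=k^2Y(0)\le Ck^2e^{-\kappa^4N/2}+Ck^{-2}+C(1+R^2/\kappa^2).
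$$
Since $R\ge\kappa$ for large $N$, the bound for $\psi(0)$ follows.
\end{proof}

\subsection{The free evolution and proof of Theorem~\ref{tech}}

\begin{proof}[Proof of Theorem~\ref{tech}]
We use the control of Lemma~\ref{l4}, which vanishes on $[0,t_1]$. Let $L_0=e^{t_1A}$ act on both components of $\HH_N$. Its norm is $e^{N^2t_1}=N^{2/\kappa^2}\le N^{1/10}$. In this proof, $t\in[0,t_1]$, and time integrals without limits are taken over $[0,t_1]$.

\smallskip
\textbf{1.} We first bound $r$ and $\psi$. Put $f=a(w_1+r)+(b-a)\psi+F$ and $Z=\sup_t\|\psi(t)\|$. By \eqref{heat1}, \eqref{w} and Lemmas~\ref{l3} and~\ref{l4},
$$
\sup_t\|r\|_{-1}^2+\int\|r\|^2dt\le C(1+t_1Z^2),\qquad\int\|f\|\,dt\le C\big(t_1NR+t_1^{1/2}+t_1Z\big).
$$
By \eqref{p}, $p(t)\le p(0)+\int_0^t(a\|w_2\|+\|f\|)$. Hence $Z\le C\kappa R+Ct_1Z$, that is, $Z\le C\kappa R$. For large $N$ we then have $\int\|f\|\le1$, and
\begin{equation}\label{apriori}
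\|r(t)\|_{-1}\le C,\qquad\|\psi(t)\|\le CR\big(\kappa^{-1}+\kappa\min\{\sigma,1\}\big).
\end{equation}
Inequality \eqref{p} also gives $\int\|\widehat\psi_x\|^2\le C\kappa^2R^2$, whence $\int\|\psi\|_\infty^2\le C\kappa^2R^2t_1^{1/2}$. By Lemma~\ref{l3}, $\int\|\Phi\|_\infty^2\le C$. Recalling that $R=N^{1/5}$, we get for large $N$
$$
\int\|3\Phi\psi^2+\psi^3\|\,dt\le C\kappa^2R^2t_1^{1/4}+C\kappa^3R^3t_1^{1/2}\le1 .
$$
So Duhamel's formula for $\psi-1$ takes the form
\begin{equation}\label{duh}
\psi(t)-1=e^{-tA}(\psi(0)-1)+atw_2(t)+\int_0^te^{-(t-s)A}\big(\tilde f-3b\Phi^2\psi\big)\,ds,\qquad\int\|\tilde f\|\,dt\le C .
\end{equation}

\smallskip
\textbf{2.} Next we replace $\Phi^2\psi$ by an explicit term. Item~2 of Lemma~\ref{l3} and \eqref{apriori} give $\int\|\Phi_1^2\psi\|\le CR$ and
$$
\int e^{N^2t}\|(\Phi^2-\Phi_1^2)\psi\|\,dt\le CR\int\big(k^2e^{-k^2t/4}+\kappa^{-2}K^2e^{-\sigma/2}\big)(\kappa^{-1}+\kappa\sigma)\,dt\le\frac{CR}\kappa .
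$$
By \eqref{duh}, it follows that $\|\psi(t)-atw_2(t)\|\le CR$. Using the bound for $\Phi_1^2$ once more, we obtain
\begin{equation}\label{repl}
\int e^{N^2t}\,\|\Phi^2\psi-at\Phi_1^2w_2\|\,dt\le\frac{CR}\kappa .
\end{equation}

\smallskip
\textbf{3.} Let us compute the explicit term. Write $\zeta_2=\sum_{n\le N}g_n\sin nx$. For $n\le N$,
$$
\sin nx\,\cos2Kx=\tfrac12\big(\sin(2K+n)x-\sin(2K-n)x\big),\qquad\Pi_N\big(\sin^2Kx\,\sin(2K\pm n)x\big)=\mp\tfrac14\sin nx .
$$
From the definitions of $\Phi_1$ and $w_2$, we get
$$
-3b\int e^{tA}\Pi_N(at\Phi_1^2w_2)\,dt=\sum_{n\le N}\nu_ng_n\sin nx,\qquad\nu_n=216\int_0^{2\log N}\sigma^3e^{-6\sigma}\cosh\frac{4n\sigma}{K}\,d\sigma .
$$
We have $\int_0^\infty\sigma^3e^{-6\sigma}d\sigma=1/216$ and $n/K\le1/\kappa$. Hence $|\nu_n-1|\le C/\kappa$ for large $N$.

\smallskip
\textbf{4.} The projection $\Pi_N$ annihilates $G_0$, $G_1$, $S$, $\Phi$ and $w_2$. Apply $e^{t_1A}\Pi_N$ to \eqref{duh} at $t=t_1$, and use Lemma~\ref{l4}, \eqref{repl} and Step~3. This gives
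$$
\|e^{t_1A}\Pi_Nz_2(t_1)-\zeta_2\|\le CR/\kappa+CN^{1/10}.
$$
By \eqref{split} and \eqref{apriori},
$$
\|e^{t_1A}\Pi_Nz_1(t_1)-\zeta_1\|_{-1}=\|e^{t_1A}\Pi_N(r(t_1)-1)\|_{-1}\le CN^{1/10}.
$$
We now fix $\kappa$ large. Then $\|L_0\Pi_Nz(t_1)-\zeta\|_\HH\le R/2$ for all large $N$.

Finally, $e^{-\sigma}=N^{-2}$ at $t=t_1$. At that time, by Lemma~\ref{l3}, \eqref{w} and \eqref{apriori}, every term of \eqref{split} has norm at most $C\kappa^4R$, in $H^{-1}$ for the terms of $e$ and in $L^2$ for those of $\phi$. Thus $\|z(t_1)\|_\HH\le N^{1/4}$ for large $N$. The theorem holds with $C_0=2\kappa^4$.
\end{proof}

\section{Lower bounds for the control cost: Proof of Theorem~\ref{t2}}\label{s4}

We keep the variables of Section~\ref{s2}, and we express the costs $\KK$ and $\Kh$ in these variables. Recall that the original time $T$ corresponds to the new time $\xi T$.

\subsection{First part: short times}

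Let $v$ drive $z_0$ to zero in time $T$, and let $\bar z$ be the solution with the same initial state and no control. The difference $(u,\psi)=z-\bar z$ vanishes at $t=0$ and solves
$$
A^{-1}u_t+u=\psi+v\ell,\qquad\psi_t+A\psi+V\psi=au,
$$
with a potential $V\ge-b$. We have $u=h+A\eta$, where $h$ solves \eqref{heat} with $h_0=0$, and $\eta_t+A\eta=\psi$ with $\eta(0)=0$.

Let $W=e^{\alpha x-2\alpha^2t}$ with $\alpha^2\ge2b$. The function $\tilde\psi=W\psi$ solves
$$
\tilde\psi_t+A\tilde\psi+2\alpha\tilde\psi_x+(\alpha^2+V)\tilde\psi=aWu .
$$
Multiplying by $\tilde\psi$, we get
$$
\alpha\|\tilde\psi(T)\|+\alpha\|\tilde\psi_x\|_Q+\alpha^2\|\tilde\psi\|_Q\le C\|Wu\|_Q .
$$
In the same way, $\alpha\|(W\eta)_x\|_Q+\alpha^2\|W\eta\|_Q\le C\|W\psi\|_Q$. Maximal regularity for $\partial_t+A$, applied to $W\eta$, then gives $\|W\eta_{xx}\|_Q\le C\|W\psi\|_Q$.

By the maximum principle, $|h(\cdot,x)|$ is at most the convolution in time of $|v|$ with $x(4\pi t^3)^{-1/2}e^{-x^2/4t}$. The Laplace transform of this kernel at $2\alpha^2$ is $e^{-\sqrt2\alpha x}$. So Young's inequality gives $\|Wh\|_Q\le C\|v\|_{L^2}$.

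Altogether, $\|Wu\|_Q\le C\|v\|_{L^2}+C\alpha^{-2}\|Wu\|_Q$. For large $\alpha$, we conclude that
$$
\|Wu\|_Q+\|W\psi\|_Q+\|(W\psi)(T)\|\le C\|v\|_{L^2}.
$$

For small $T$, take $\alpha=x_*/(4T)$, so that $W\ge e^{x_*^2/(8T)}$ for $x\ge x_*$. Let $\varphi\in C_c^\infty(x_*,\pi)$. We have $\langle u(T),\varphi\rangle=\iint(u-\psi)\varphi''$ and $(u,\psi)(T)=-\bar z(T)$. Hence
$$
|\langle\bar z_1(T),\varphi\rangle|+|(\bar z_2(T),\varphi)|\le C_\varphi\,e^{-x_*^2/(8T)}\|v\|_{L^2}.
$$
As $T\to0$, $\bar z(T)$ tends to $z_0$. By assumption, we can choose $\varphi$ so that the left-hand side has a positive limit. This proves item~1.\hfill$\square$

\subsection{Second part: large data}

Fix $(h_0,g_0)\in\HH$ and let $z_0=s(h_0,g_0)$. We must show that $s^{-1}\KK(T;z_0)$ tends to $\Kh(T;h_0)$.

By Theorem~\ref{t1}, the lower limit of $s^{-1}\KK(T;z_0)$ is finite. Choose null controls $v_s$ which attain it along a sequence $s\to\infty$, and such that $v_s/s$ converges weakly. By item~3 of Lemma~\ref{l1}, the control $v_s/s$ drives \eqref{heat} from $h_0$ to a state of norm $O(s^{-1/2})$. So its weak limit is a null control for $h_0$, and the lower limit is at least $\Kh(T;h_0)$.

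Now let $T'<T$, and let $v$ be a null control for \eqref{heat} in time $T'$. By the same lemma, the control $sv$ gives $\|z(T')\|_\HH=O(s^{3/4})$. By Theorem~\ref{t1}, this state can be driven to zero on $[T',T]$ at a cost $O(s^{3/4})$. So the upper limit is at most $\Kh(T';h_0)$.

It remains to let $T'\to T$. By duality, $\Kh(T';h_0)$ is the supremum of $|\langle h_0,e^{-T'A}\varphi\rangle|$ over the functions $\varphi\in H^1_0$ with
$$
\int_0^{T'}|(\partial_xe^{-tA}\varphi)(0)|^2\,dt\le1 .
$$
Let $T'\ge3T/4$. For such $\varphi$, the dual form of \eqref{heat2} gives $\|e^{-TA/2}\varphi\|_{H^1_0}\le C_T$. By smoothing, $e^{-tA}\varphi$ is then bounded in $C^1([3T/4,T];H^2)$, uniformly in $\varphi$. Therefore
$$
\Kh(T';h_0)\le\big(1+C_T(T-T')\big)\Kh(T;h_0)+C_T(T-T')\|h_0\|_{-1},
$$
and item~2 follows.\hfill$\square$

\subsection{Third part: the resonant case}

Assume that $\lambda:=\lambda_m^+=\lambda_n^-$ with $m<n$, and let $\Psi=(\Psi_1,\Psi_2)=\Psi_n^--\Psi_m^+$. Since $\Psi_2(0)=0$ and $\Psi_2'(0)=n^2-m^2>0$, there is $x_0\in(0,\pi)$ such that $\Psi_2>0$ on $(0,x_0]$.

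Let $z$ be a solution of \eqref{zsys} with $z_0=-\delta\Psi$ and $z(T)=0$. The control disappears when we subtract the two identities \eqref{mode}. Integrating in time, we get
\begin{equation}\label{lost}
-\delta\|\Psi\|_\HH^2=b\iint_{Q_T}e^{\lambda t}z_2^2(3+z_2)\Psi_2 .
\end{equation}
Suppose that $|z_2|\le2$ in $Q_T$. Denote by $I_1$ and $I_2$ the $L^2$ norms of $z_2$ on $(0,T)\times(x_0/2,x_0)$ and on $(0,T)\times(x_0,\pi)$, respectively. The integrand in \eqref{lost} is nonnegative for $x\le x_0$, and so
\begin{equation}\label{sign}
\delta+I_1^2\le CI_2^2 .
\end{equation}

We now estimate $I_2$ by duality. Let $P=-\partial_t-\partial_{xx}$ and $f\in L^2(Q_T)$. Solve $P\varphi=f$ and $P\eta=\varphi$, with Dirichlet conditions and zero data at $t=T$. The usual energy estimates give
$$
\|\varphi\|_{L^2(0,T;H^1)}+\|\eta\|_{L^2(0,T;H^2)}\le CT^{1/2}\|f\|_Q,\qquad\|\varphi(0)\|+\|\eta(0)\|_{H^1}\le C\|f\|_Q .
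$$
Let $\chi$ be smooth, with $\chi=0$ on $[0,x_0/2]$ and $\chi=1$ on $[x_0,\pi]$. Put
$$
\tilde\eta=\chi\eta,\qquad\tilde\varphi=P\tilde\eta=\chi\varphi-2\chi'\eta_x-\chi''\eta .
$$
Both functions belong to $L^2(0,T;H^2\cap H_0^1)\cap H^1(0,T;L^2)$, and they vanish near $x=0$ and at $t=T$. Test the first equation of \eqref{zsys} with $aA\tilde\eta$, test the second with $\tilde\varphi$, and add. The integrals containing $z_1$ cancel, and the control does not contribute. With the bounded function $V=a+b(2+3z_2+z_2^2)$, we find
$$
\iint_{Q_T}z_2\big(P\tilde\varphi+V\tilde\varphi+a\tilde\eta_{xx}\big)=a\langle z_1(0),\tilde\eta(0)\rangle+(z_2(0),\tilde\varphi(0)).
$$
Since $P\eta_x=\varphi_x$, the factor in parentheses is $\chi f$ plus a combination of $\varphi$, $\varphi_x$, $\eta$, $\eta_x$ and $\eta_{xx}$. The coefficients of this combination are bounded and vanish for $x\le x_0/2$. As $f$ is arbitrary,
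$$
I_2\le\|\chi z_2\|_Q\le CT^{1/2}(I_1+I_2)+C\delta .
$$
For small $T$, this gives $I_2^2\le CTI_1^2+C\delta^2$. Then \eqref{sign} gives $\delta\le C\delta^2$, which is false for small $\delta$. We have shown that $\|z_2\|_{L^\infty(Q_T)}>2$ when $T\le T_*$ and $\delta\le\delta_*$.

Finally, $\partial_tz_2+Az_2+Vz_2=az_1$, and $V\ge-b$ whatever the size of $z_2$. The maximum principle and item~1 of Lemma~\ref{l1} give
$$
\|z_2(t)\|_\infty\le C\delta+C\int_0^t(t-s)^{-1/4}\|z_1(s)\|\,ds\le C\big(\delta+\|v\|_{L^2(0,T)}\big).
$$
After reducing $\delta_*$, we conclude that $\|v\|_{L^2(0,T)}\ge1/C$. This proves item~3 and completes the proof of Theorem~\ref{t2}.\hfill$\square$

\end{document}
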